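\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\sroiq}{\mathcal{SROIQ}}
\newcommand{\sroif}{\mathcal{SROIF}}
\newcommand{\kb}{\mathcal{K}}
\newcommand{\imp}{\sqsubseteq}
\newcommand{\ax}[1]{\mathsf{#1}}
\newcommand{\rl}[1]{\mathit{#1}}
\newcommand{\iffi}{\textit{iff} }

\title{Which Horn Role Axioms Can Be Added to $\sroiq$?\\ A Dichotomy for Finite Reasoning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine which fixed finite sets $\Phi$ of Horn role relational axioms can be added to $\sroiq$ without making finite satisfiability undecidable. The roles of $\Phi$ are treated as non-simple, and other role inclusions may mention them on the right-hand side only. The axioms in $\Phi$ may be recursive, have cyclic bodies, use inverse roles, and conclude an equality or $\bot$. We show that finite satisfiability is decidable exactly when $\Phi$ admits a bounded form of filtration, in which case $\Phi$ can be translated away in polynomial time. The same criterion governs satisfiability over arbitrary models if consistency with $\Phi$ is definable in monadic second-order logic. This holds whenever $\Phi$ uses only the forms of recursion that $\sroiq$ permits.
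\end{abstract}

\section{Introduction}

Expressive description logics (DLs) offer a short list of axioms about roles, such as transitivity, irreflexivity, and role chain inclusions. Lyon and Karge~\cite{LK22} replace this list by the general notion of a \emph{role relational axiom (RRA)}, which may be any property of roles defined by a universal clause, and they supply sequent rules for every such axiom. They leave proof search and complexity open. Both topics depend on a prior question: \emph{for which RRAs is reasoning decidable at all?} We study this question for $\sroiq$~\cite{HKS06}, the DL behind OWL~2, and for \emph{Horn} RRAs. These include all the RRAs named in~\cite{LK22}, all role chain inclusions, and all constant-free Datalog rules over roles.

Earlier work gives sufficient conditions and particular counterexamples. Regular role chains are safe~\cite{HS04,DN05,Kaz10}, as are suitably ordered tree-shaped rules~\cite{KRH08,GSH08}. In both cases the axioms can be compiled into the underlying logic (see also~\cite{Kaz08,Sim12}). Undecidability is known for unrestricted rules~\cite{LR98}, for specific non-regular chains and path languages~\cite{HS04,Bed24}, and for finite entailment of conjunctive queries in $\sroiq$~\cite{Rud16}; the last result is the closest predecessor of our lower bounds. Basic modal logic with one relation is decidable over every equality-free universal Horn class of frames~\cite{MO12}, while no algorithm recognizes the decidable cases among all universal classes~\cite{Mic26}. None of these results says whether $\sroiq$ has decidable Horn extensions that \emph{cannot} be compiled away.

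We show that, for finite reasoning, it has none. Fix any finite set $\Phi$ of Horn RRAs whose roles are treated as non-simple and may be the targets of role chains (Definition~\ref{def:logic}). Then exactly one of the following holds (Theorem~\ref{thm:finite}):
\begin{itemize}
\item $\Phi$ admits bounded filtration, and reasoning with $\Phi$ reduces in polynomial time to reasoning in plain $\sroiq$, over both finite and arbitrary models;
\item finite satisfiability with $\Phi$ is undecidable, already for the fragment $\sroif$.
\end{itemize}
The same dichotomy holds over arbitrary models if consistency with $\Phi$ is definable in monadic second-order logic (Theorem~\ref{thm:general}). This covers rules of any shape, provided their recursion is of the kind allowed in $\sroiq$. For example, a single non-recursive, equality-free rule is safe exactly when it is equivalent to a forest-shaped one, so the shape restriction of~\cite{KRH08,GSH08} is essentially optimal. Also, none of the restrictions of irreflexivity, asymmetry, and disjointness to simple roles can be dropped from $\sroiq$, a point left open in~\cite{HKS06}.

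The difficulty is that the undecidability proof cannot depend on the shape of the axioms. We consider models of $\Phi$ with a maximal set of edges. If filtration fails, such models contain arbitrarily many elements no two of which can be merged, and each failure to merge has a Horn derivation as its witness. We show that a knowledge base can demand these derivations and use the separated elements as counter values. The use of an infinite index as a supply of counter values follows Zetzsche, Kuske, and Lohrey~\cite{ZKL17}, who do this with Myhill--Nerode classes. Our use of monadic types is in the spirit of~\cite{BKR21}.

Section~\ref{sec:dl} defines the logics under consideration. Section~\ref{sec:main} introduces the criterion, describes the constructions for both sides of the dichotomy, and states the theorems. Section~\ref{sec:conclusion} lists what remains open. Full proofs are in the appendix.

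\section{Description Logics}\label{sec:dl}

\subsection{Preliminaries and $\sroiq$}

We use the standard syntax and semantics of DLs, in the notation of~\cite{LK22}, without the unique name assumption. Concepts are built from concept names and nominals $\{o\}$ by Boolean operators, $\exists r.P$, $\forall r.P$, qualified number restrictions, and $\exists r.\ax{Self}$. Inverse roles $r^-$ and the universal role $\ax{U}$ are available. A $\sroiq$ \emph{knowledge base (KB)} is a finite set of general concept inclusions (GCIs), assertions, role inclusion axioms (RIAs), and axioms $\ax{Refl}(r)$, $\ax{Irr}(r)$, $\ax{Asy}(r)$, $\ax{Dis}(r,s)$, and $\ax{Funct}(r)$. It must obey two restrictions~\cite{HKS06}.

\medskip
\underline{Regularity} There is a strict order $\prec$ on role names such that each RIA has one of the forms
\[
w \imp r, \qquad r \circ w \imp r, \qquad w \circ r \imp r, \qquad r \circ r \imp r, \qquad r^- \imp r,
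\]
where $w$ is a non-empty chain of role names below $r$ and their inverses. We call the last four the \emph{recursive forms}.

\medskip
\underline{Simplicity} A role name and its inverse are \emph{non-simple} if the name is the right-hand side of an RIA whose left-hand side has length at least two or contains a non-simple role. Non-simple roles may not occur in number restrictions, $\ax{Self}$, $\ax{Irr}$, $\ax{Asy}$, $\ax{Dis}$, or $\ax{Funct}$.

\medskip
The fragment $\sroif$ has $\ax{Funct}$ but no number restrictions. A KB is \emph{finitely satisfiable} if it has a model with a finite domain. We use the fact that satisfiability and finite satisfiability of $\sroiq$ KBs are in \textsc{N2ExpTime}~\cite{Kaz08}.

\subsection{Extensions of $\sroiq$}

We identify an RRA with the clause that defines it.

\begin{definition}[Horn RBox]
A \emph{Horn RRA} is a sentence $\forall \vec a\,(\alpha_1 \land \cdots \land \alpha_n \rightarrow \beta)$ with $n \geq 0$, where each $\alpha_i$ has the form $r(a,b)$ or $a \approx b$, and the \emph{head} $\beta$ has one of these forms or is $\bot$. A \emph{Horn RBox} is a finite set $\Phi$ of Horn RRAs. We write $\Sigma$ for the set of role names in $\Phi$, and assume that it is non-empty.
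\end{definition}

We replace $r^-(a,b)$ by $r(b,a)$, remove equalities from bodies by identifying variables, and ignore axioms with head $a \approx a$. Bodies then consist of role atoms only. According to its head, each axiom is an \emph{edge axiom}, an \emph{equality axiom}, or a \emph{denial}. (NB. A variable may occur in the head alone, as in $\ax{Refl}(r)$.)

\begin{definition}[The Logic $\sroiq(\Phi)$]\label{def:logic}
A \emph{$\sroiq(\Phi)$ KB} is a $\sroiq$ KB in which the roles in $\Sigma$ and their inverses count as non-simple and do not occur on the left-hand side of any RIA. A \emph{$\Phi$-model} of such a KB is a model that also satisfies $\Phi$, and (finite) satisfiability refers to $\Phi$-models. The logic $\sroif(\Phi)$ is defined likewise.
\end{definition}

Thus $\Phi$ is fixed and the KB is the input. A KB may use the roles in $\Sigma$ in assertions, under $\exists$ and $\forall$, and as targets of role chains. Any RIA with one of these roles on its left-hand side is itself a Horn RRA and belongs in $\Phi$.

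A \emph{frame} $F$ consists of a non-empty set $W$ of points and a relation $s^F \subseteq W \times W$ for each $s \in \Sigma$. We write $F \subseteq G$ if $G$ has the \emph{same} points as $F$ and at least the same edges. A \emph{match} of an axiom is an assignment of points to all its variables that makes its body true. As $\Phi$ is universal Horn, the frames satisfying it are closed under induced subframes, direct products, and intersections on a common set of points.

A KB can forbid edges only in blocks $A \times B$, as the GCI $C \imp \forall r.\neg D$ does. This motivates the next definition.

\begin{definition}[Marked Frame]
A \emph{marked frame for} $r \in \Sigma$ is a triple $(F,A,B)$ with $A,B \subseteq W$. It is \emph{legal} if $F \models \Phi$ and $r^F \cap (A \times B) = \emptyset$. It is \emph{consistent} if $(G,A,B)$ is legal for some $G \supseteq F$. We call $\Phi$ \emph{MSO-definable} if, for each $r \in \Sigma$, some monadic second-order (MSO) sentence holds in a finite marked frame for $r$ \iffi that marked frame is consistent.
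\end{definition}

We call $\Phi$ \emph{ordered} if there is a strict order on $\Sigma$ such that each edge axiom either has one of the four recursive forms or has only roles below its head role in its body. If the second alternative always applies, then $\Phi$ is \emph{non-recursive}. Neither notion restricts denials or equality axioms. Every ordered $\Phi$ is MSO-definable (Lemma~\ref{lem:ordered}).

\section{The Decidability Criterion}\label{sec:main}

\subsection{Filtration and the Elimination of RRAs}\label{sec:filtration}

Points $x,y$ of a frame are \emph{twins} if $s(x,z) \Leftrightarrow s(y,z)$ and $s(z,x) \Leftrightarrow s(z,y)$ for all $s \in \Sigma$ and all points $z$. This is an equivalence relation, and the presence of an edge depends only on the classes of its ends. The \emph{index} of a frame is its number of twin classes.

\begin{definition}[Bounded Filtration]\label{def:filtration}
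$\Phi$ \emph{admits bounded filtration} if there is a number $c$ such that, for every $r \in \Sigma$ and every legal marked frame $(F,A,B)$ for $r$, there is a frame $G \supseteq F$ of index at most $c$ with $(G,A,B)$ legal.
\end{definition}

This is a variant of filtration in modal logic (cf.~\cite{KSZ20}) for a single universal restriction. We keep the original points instead of passing to the finite quotient, so that counting and equality are unaffected.

\begin{example}
$\{\ax{Trans}(r)\}$ admits bounded filtration with $c=3$. Let $Y$ be the set of $r$-successors of points in $A$, and put $(x,y) \in r^G$ \iffi $x \notin A \cup Y$ or $y \in Y$.
\end{example}

\begin{example}\label{ex:bad}
None of $\ax{Irr}(r)$, $\ax{Asy}(r)$, $\ax{Dis}(r,s)$, $\ax{Funct}(r)$, and antisymmetry admits bounded filtration. On $\{1,\ldots,n\}$ take, respectively, the relation $\neq$, the relation $<$, the pair $(=,\neq)$, the relation $=$, and the relation $\leq$. Each of these frames has index $n$, and adding any edge violates the axiom.
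\end{example}

\begin{example}
Adding axioms can restore filtration. Let $\Phi = \{\ax{Irr}(r),\ r^- \imp r,\ r \circ r \circ r \imp r\}$. Its frames are disjoint unions of isolated points and complete bipartite graphs $(X,Y)$. Classify each $(X,Y)$ by which of $X,Y$ meet which of $A,B$, and fuse the components in each class into one complete bipartite graph. The result is legal and has index at most $33$.
\end{example}

Suppose that $\Phi$ admits bounded filtration with bound $c$. A point $x$ of a frame satisfying $\Phi$ is \emph{pinned} if some match of an equality axiom sends the head variables to $x$. A \emph{template for $r$} is a legal marked frame $(T,I,J)$ for $r$ whose points are among $1,\ldots,c$. For a GCI $g = (C \imp \forall r.\neg D)$ with $r \in \Sigma$, take fresh concept names $E_1,\ldots,E_c$ and individuals $o_1,\ldots,o_c$, and let $g^\ast$ be the GCI
\[
\top \ \imp \bigsqcup_{(T,I,J)} \forall \ax{U}.\ \bigsqcup_{i \in T} \Big( Q_i \sqcap E_i \sqcap \bigsqcap_{j \neq i} \neg E_j \sqcap \bigsqcap_{s \in \Sigma} \forall s. \bigsqcup_{(i,j) \in s^T} E_j \Big).
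\]
Here $(T,I,J)$ ranges over the templates for $r$, and $Q_i$ is the conjunction of $\{o_i\}$ if $i$ is pinned in $T$, of $\neg C$ if $i \notin I$, and of $\neg D$ if $i \notin J$. The GCI $g^\ast$ says that the model maps into a template. We will see that these GCIs can replace $\Phi$.

\subsection{Knowledge Bases for RBoxes without Filtration}\label{sec:kb}

Fix $r \in \Sigma$ and a marked frame $(F,A,B)$. A \emph{clash} is an assignment of points to the variables of a denial, an assignment to those of an equality axiom that gives the head variables different values, or a pair $(x,y) \in A \times B$. Its \emph{premises} are the edges in the instantiated body, or the edge $r(x,y)$ in the last case.

A \emph{refutation} is a finite tree whose root is a clash and whose other nodes are instantiated edge axioms. Each premise (i.e.\ body edge) of each node must be an edge of $F$ or the head of a child. Its \emph{height} is the greatest distance from the root to a node. Closing $F$ under the edge axioms shows that a marked frame is inconsistent \iffi it has a refutation. With $N$ points, height $|\Sigma|N^2$ suffices.

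\begin{definition}[Separation]
For distinct points $x,y$, let $\sim$ be the least equivalence relation with $x \sim y$. The frame $F[x,y]$ has the points of $F$, and has the edge $s(u,v)$ \iffi $F$ has an edge $s(u',v')$ with $u' \sim u$ and $v' \sim v$. We say that $x,y$ are \emph{separated} in $(F,A,B)$ if $(F[x,y],A,B)$ has a refutation.

We call $\Phi$ \emph{wide} if there is an $r \in \Sigma$ such that, for every $n$, some finite legal marked frame for $r$ has $n$ pairwise separated points. It is \emph{uniformly wide} if the refutations can moreover be chosen of height at most some $\ell$ independent of $n$.
\end{definition}

Let $r$ witness that $\Phi$ is wide. We build a KB $\kb_M$ for each deterministic two-counter machine $M$. Such a machine starts in state $q_0$ with both counters zero, and has two halting states $q_{\mathrm{acc}}$ and $q_{\mathrm{rej}}$. In any other state $q$, the outcomes of the two zero tests determine a next state $q'$ and an update $\delta \in \{-1,0,1\}^2$ that keeps the counters non-negative.

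Let $k \geq 2$ bound the number of variables in each axiom of $\Phi$, and call the members of $V = \{1,\ldots,k+2\}$ \emph{registers}. Registers $1$ and $2$ will hold the two points to be separated. We use the following notation.
\begin{itemize}
\item An \emph{atom} is an expression $\beta = s(v,w)$ with $s \in \Sigma$ and $v,w \in V$. We let $V_\beta = \{1,2,v,w\}$, and write $\beta \simeq \beta'$ if the two atoms become equal when $2$ is replaced by $1$.
\item An \emph{instance} of an axiom results from substituting registers for its variables. $\Theta_\beta$ is the set of instances of edge axioms with head $\beta$. $\Theta_\bot$ contains the instances of denials, and the instances of equality axioms with two different registers in the head.
\item For an atom $\beta$ we let $P_\beta = \exists d_\beta.D_\beta \sqcup \bigsqcup_{\beta' \simeq \beta} \exists f_{\beta'}.\top$. For an instance $\theta$, the concept $P_\theta$ is the conjunction of all $P_\beta$ with $\beta$ in the body of $\theta$.
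\item $H$ abbreviates $\{o\} \sqcup \exists \rl{pr}.\top$. The role $\rl{pr}$ leads from a counter value to its predecessor.
\end{itemize}

The KB $\kb_M$ is shown in Figure~\ref{fig:kb}; all its symbols outside $\Sigma$ are fresh. The equivalence relation $e$ serves as a test for equality. Group (S) makes each instance of $\ax{Sep}$ the root of a refutation, which shows that its first two registers are not $e$-related. Group (N) uses this to make $e$ true equality on counter values. Group (M) runs the machine.

\begin{figure}[t]
\small
\[
\begin{array}{ll}
\text{(S1)} & C_A \imp \forall r.\neg C_B \qquad \ax{Refl}(e) \qquad e^- \imp e \qquad e \circ e \imp e\\[3pt]
\text{(S2)} & p_v \imp \rl{val}_v \qquad \ax{Dis}(p_v,p_w) \ \ (v \neq w) \qquad d_\beta^- \circ \rl{val}_v \imp \rl{val}_v \ \ (v \in V_\beta)\\[3pt]
\text{(S3)} & e \circ \rl{val}_v^- \circ f_\beta \circ f_\beta^- \circ \rl{val}_w \circ e \imp s \qquad (\beta = s(v,w))\\[3pt]
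\text{(S4)} & D_\beta \imp \big(\bigsqcap_v \exists \rl{val}_v.\top\big) \sqcap \bigsqcup_{\theta \in \Theta_\beta} P_\theta\\[3pt]
\text{(S5)} & \ax{Sep} \imp \big(\bigsqcap_v \exists p_v.\top\big) \sqcap \big( \bigsqcup_{\theta \in \Theta_\bot} P_\theta \ \sqcup\ \bigsqcup_{v,w} (P_{r(v,w)} \sqcap \forall p_v.C_A \sqcap \forall p_w.C_B) \big)\\[3pt]
\text{(S6)} & d_\beta \imp d \qquad \ax{Funct}(d^-) \qquad \ax{Sep} \imp \forall d^-.\bot\\[9pt]
\text{(N1)} & \ax{Funct}(\rl{pr}) \qquad \ax{Funct}(\rl{pr}^-) \qquad \{o\} \imp \forall \rl{pr}.\bot \qquad \top \imp \forall \rl{pr}.H\\[3pt]
\text{(N2)} & \exists \rl{pr}.\top \imp \exists \rl{own}.(\ax{Cell} \sqcap \exists \rl{col}.\{o\}) \qquad \rl{own} \circ \rl{fw} \imp \rl{own} \qquad \ax{Funct}(\rl{col})\\[3pt]
\text{(N3)} & \ax{Cell} \imp \exists \rl{sep}.\ax{Sep} \sqcap \big(\exists \rl{last}.\top \sqcup \exists \rl{fw}.(\ax{Cell} \sqcap \exists \rl{col}.\exists \rl{pr}.\top)\big) \qquad \rl{last} \imp \rl{col}\\[3pt]
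\text{(N4)} & \rl{own} \circ \rl{sep} \circ p_1 \imp e \qquad \rl{col}^- \circ \rl{sep} \circ p_2 \imp e\\[3pt]
\text{(N5)} & \rl{col}^- \circ \rl{fw} \circ \rl{col} \circ \rl{pr} \imp e \qquad \rl{pr}^- \circ \rl{own} \circ \rl{last} \imp e\\[9pt]
\text{(M1)} & \{o'\} \imp C_{q_0} \sqcap \exists k_1.\{o\} \sqcap \exists k_2.\{o\} \qquad C_{q_{\mathrm{rej}}} \imp \bot\\[3pt]
\text{(M2)} & C_q \sqcap \exists k_1.Z_1 \sqcap \exists k_2.Z_2 \imp \exists t_\delta.(C_{q'} \sqcap \exists k_1.H_1 \sqcap \exists k_2.H_2)\\[3pt]
\text{(M3)} & k_i^- \circ t_\delta \circ k_i \imp e \ \ (\delta_i = 0) \qquad k_i^- \circ t_\delta \circ k_i \circ \rl{pr} \imp e \ \ (\delta_i = 1)\\[3pt]
& \rl{pr}^- \circ k_i^- \circ t_\delta \circ k_i \imp e \ \ (\delta_i = -1)
\end{array}
\]
\caption{The KB $\kb_M$. There is one axiom (M2) per transition. In it, $Z_i$ is $\{o\}$ if the transition requires counter $i$ to be zero and $\neg\{o\}$ otherwise, and $H_i$ is $\exists \rl{pr}.\top$ if $\delta_i = 1$ and $H$ otherwise.}
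\label{fig:kb}
\end{figure}

Note that $\kb_M$ is a $\sroif(\Phi)$ KB. For regularity, order the role names as $\{d,\rl{col}\} \prec \{\rl{val}_v,\rl{own}\} \prec \{e\} \prec \Sigma$, with all other names at the bottom. The roles $d$, $\rl{pr}$, $\rl{col}$, and $p_v$ are simple, and no role in $\Sigma$ occurs on the left of an RIA.

\begin{theorem}\label{thm:finite}
For every Horn RBox $\Phi$, the following are equivalent:
\begin{itemize}
\item[(i)] $\Phi$ admits bounded filtration.
\item[(ii)] There is a polynomial-time translation of $\sroiq(\Phi)$ KBs $\kb$ into $\sroiq$ KBs $\kb'$ such that the $\Phi$-models of $\kb$ and the models of $\kb'$ coincide, once the roles in $\Sigma$ and the symbols not in $\kb$ are forgotten.
\item[(iii)] Finite satisfiability is decidable for $\sroiq(\Phi)$.
\item[(iv)] Finite satisfiability is decidable for $\sroif(\Phi)$.
\end{itemize}
If these hold, then satisfiability and finite satisfiability for $\sroiq(\Phi)$ are in \textsc{N2ExpTime}.
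\end{theorem}

\begin{proof}
For (i)$\Rightarrow$(ii) we add the GCIs $g^\ast$ (Lemma~\ref{lem:elim}). The translation in (ii) preserves domains, so (iii) and the complexity bounds follow from~\cite{Kaz08}. The step from (iii) to (iv) is immediate.

If (i) fails, then $\Phi$ is wide (Lemma~\ref{lem:wide}). Hence $\kb_M$ has a finite $\Phi$-model if $M$ accepts (Lemma~\ref{lem:accept}), and none if $M$ rejects (Lemma~\ref{lem:reject}). No decidable set contains all accepting two-counter machines and no rejecting one~\cite{Min67,BGG97}, so (iv) fails.
\end{proof}

In particular, decidability over finite models implies decidability over arbitrary models. For modal logic over universal classes of frames this implication fails~\cite{MOW12}. The next theorem gives a converse.

\begin{theorem}\label{thm:general}
Let $\Phi$ be an MSO-definable Horn RBox, e.g.\ an ordered one. Then satisfiability over arbitrary models is decidable for $\sroiq(\Phi)$ \iffi it is decidable for $\sroif(\Phi)$ \iffi $\Phi$ admits bounded filtration.
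\end{theorem}

\begin{proof}
Bounded filtration gives decidability by Theorem~\ref{thm:finite}. Without it, $\Phi$ is uniformly wide, say with height $\ell$ (Lemma~\ref{lem:uniform}). Extend $\kb_M$ with
\[
\text{(S7)} \qquad \ax{Sep} \imp \underbrace{\forall d. \cdots \forall d.}_{\ell+1}\bot.
\]
The resulting KB has a $\Phi$-model if $M$ accepts and none if $M$ rejects (Lemmas~\ref{lem:accept} and~\ref{lem:reject}), and we conclude as before.
\end{proof}

The axioms in Example~\ref{ex:bad} are non-recursive. Thus a single one of them on non-simple roles makes $\sroif$ undecidable under both semantics. The case of $\ax{Irr}(r)$ also shows that the decidability of query entailment in~\cite{RG10} cannot be extended to non-simple roles, even for the query $\exists a\, r(a,a)$.

Last, we make the criterion concrete for two classes of RBoxes and show that it is modular. A marked frame is a \emph{forest} if its edges, read as an undirected multigraph, form no cycle (loops and parallel edges count as cycles). Its \emph{core} is its smallest homomorphically equivalent substructure. We read the body of an axiom as a marked frame on its variables, with $A=\{a\}$ and $B=\{b\}$ if the head is $s(a,b)$, and with no marks if the head is $\bot$.

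\begin{theorem}\label{thm:criteria}
Let $\Phi$ and $\Psi$ be Horn RBoxes.
\begin{itemize}
\item[(i)] For non-recursive $\Phi$ without equality axioms, it is decidable whether $\Phi$ admits bounded filtration. If such a $\Phi$ consists of one axiom, it does so \iffi the core of the body is a forest.
\item[(ii)] Let $\Phi$ consist of inverse-free RIAs, and let $L_s$ be the set of words derivable from $s$ when each $w \imp s'$ in $\Phi$ is read as a production $s' \to w$. Then $\Phi$ admits bounded filtration \iffi every $L_s$ is a regular language.
\item[(iii)] If $\Phi$ and $\Psi$ admit bounded filtration and no head role of $\Psi$ occurs in $\Phi$, then $\Phi \cup \Psi$ admits bounded filtration.
\end{itemize}
\end{theorem}

\begin{proof}
Claim (i) rests on the characterization of finite homomorphism dualities~\cite{FNT08}, claim (ii) on residuals of languages, and claim (iii) on intersecting filtrations. See the appendix.
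\end{proof}

\section{Conclusion and Future Work}\label{sec:conclusion}

A fixed Horn RBox on non-simple roles either can be compiled into $\sroiq$ or makes finite reasoning undecidable, and bounded filtration tells the two cases apart. For MSO-definable RBoxes the same holds over arbitrary models. In that class, the criterion therefore marks which logics can have a sound, complete, and terminating proof search, whether based on the rules of~\cite{LK22} or on any other calculus.

Two cases remain open. First, we do not know whether Theorem~\ref{thm:general} holds without MSO-definability; in infinite models, $\kb_M$ cannot force refutations of unbounded height to be finite. Second, we have not treated RRAs with disjunctive heads, whose refutations may depend on unboundedly many case assumptions at once. We also note that we give an algorithm for testing the criterion only in the case of Theorem~\ref{thm:criteria}(i).

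\appendix

\section{Proofs}

We first treat the decidable side of the dichotomy. For a frame $T$ and a map $\pi$ from a non-empty set $W$ to the points of $T$, let $\pi^{-1}T$ be the frame on $W$ that has the edge $s(x,y)$ \iffi $T$ has the edge $s(\pi x,\pi y)$. Its index is at most the number of points of $T$.

\begin{lemma}\label{lem:pull}
(a) If $T \models \Phi$ and each pinned point of $T$ has at most one preimage under $\pi$, then $\pi^{-1}T \models \Phi$.

(b) Let $G \models \Phi$, let $T$ be its quotient by the twin relation, and let $\pi$ be the quotient map. Then $G = \pi^{-1}T$, $T \models \Phi$, and each pinned point of $T$ has exactly one preimage.
\end{lemma}

\begin{proof}
Bodies contain no equalities, so an assignment is a match in $\pi^{-1}T$ \iffi its composition with $\pi$ is a match in $T$. Hence edge axioms and denials transfer from $T$ to $\pi^{-1}T$, and back if $\pi$ is onto.

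Consider an equality axiom with head $a \approx b$. In (a), any match in $\pi^{-1}T$ sends $a$ and $b$ to preimages of one pinned point, and these are equal. In (b), take a match in $T$. Every choice of preimages gives a match in $G$, and $a,b$ are different variables. So every preimage of the value of $a$ equals every preimage of the value of $b$. The two values therefore coincide and have a single preimage.
\end{proof}

\begin{lemma}\label{lem:elim}
If $\Phi$ admits bounded filtration, then condition (ii) of Theorem~\ref{thm:finite} holds.
\end{lemma}

\begin{proof}
By naming subconcepts in negation normal form, we may assume that the roles in $\Sigma$ and their inverses occur in $\kb$ only in:
\begin{itemize}
\item[(1)] right-hand sides of RIAs, axioms $\ax{Refl}(s)$, assertions $s(a,b)$, and GCIs $C \imp \exists s.D$;
\item[(2)] GCIs $C \imp \forall r.\neg D$ with $r \in \Sigma$,
\end{itemize}
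where $C,D$ are concept names. Here we use that $C \imp \forall r^-.\neg D$ is equivalent to $D \imp \forall r.\neg C$, and $\neg r(a,b)$ to $\{a\} \imp \forall r.\neg\{b\}$. By adding one with fresh concept names, we may assume that there is a GCI of kind (2). All axioms not of kind (2) remain true when the roles in $\Sigma$ are enlarged. Let $\kb'$ be $\kb$ together with $g^\ast$ for each $g$ of kind (2), using new symbols for each $g$. Every $g^\ast$ has constant size, since $\Phi$ is fixed.

Take a $\Phi$-model $\mathcal I$ of $\kb$ with frame $F$, and let $g = (C \imp \forall r.\neg D)$. Then $(F,C^{\mathcal I},D^{\mathcal I})$ is legal. Take $G$ from Definition~\ref{def:filtration}, and $T,\pi$ from Lemma~\ref{lem:pull}(b). Up to renaming points, $(T,\pi(C^{\mathcal I}),\pi(D^{\mathcal I}))$ is a template. Interpret $E_i$ as $\pi^{-1}(i)$, and $o_i$ as its only member if $i$ is pinned and arbitrarily otherwise. Since $F \subseteq \pi^{-1}T$, this makes $g^\ast$ true.

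Conversely, take a model of $\kb'$ with frame $F$. Each $g^\ast$ supplies a template $(T,I,J)$ and a map $\pi$, which sends $x$ to the unique $i$ such that $x$ is in $E_i$. The frame $G_g = \pi^{-1}T$ contains $F$ and satisfies $\Phi$ by Lemma~\ref{lem:pull}(a). It has no $r$-edge from $C$ to $D$, because $\pi$ maps these concepts into $I$ and $J$. The intersection of all the $G_g$ thus contains $F$, satisfies $\Phi$, and satisfies every GCI of kind (2). Replacing $F$ by this intersection gives a $\Phi$-model of $\kb$.
\end{proof}

Next, we extract separated points from the failure of filtration.

\begin{lemma}\label{lem:wide}
If the condition of Definition~\ref{def:filtration} holds with bound $c$ for all finite frames, then it holds for all frames. If $\Phi$ does not admit bounded filtration, then $\Phi$ is wide.
\end{lemma}

\begin{proof}
Let $(F,A,B)$ be legal. Take a propositional variable for each possible edge of $G$, and one for each pair of a point and a color in $\{1,\ldots,c\}$. Require that $G$ contains $F$, has no $r$-edge from $A$ to $B$, and satisfies each instantiation of each axiom. Require also that every point has a color, and that points of the same color have the same edges to and from each point. Finitely many of these requirements mention only finitely many points, and they are met by a solution for the subframe induced by those points. Compactness gives the first claim.

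Now suppose that bounded filtration fails. For every $c$ there is then a finite legal $(F,A,B)$ such that no legal $(G,A,B)$ with $G \supseteq F$ has index at most $c$. As $\Sigma$ is finite, the same $r$ serves for arbitrarily large $c$. Add edges to $F$ until it is maximal subject to $(F,A,B)$ being legal. It has more than $c$ twin classes. If $x,y$ are not twins in $F$, then $F[x,y]$ properly contains $F$, since they are twins in $F[x,y]$. By maximality, $(F[x,y],A,B)$ is inconsistent. So representatives of the twin classes are pairwise separated.
\end{proof}

\begin{lemma}\label{lem:uniform}
If $\Phi$ is MSO-definable and does not admit bounded filtration, then $\Phi$ is uniformly wide.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:wide}, $\Phi$ is wide; consider the marked frames witnessing this, all for the same $r$. Suppose that $x$ is pinned by a match of an axiom with head $a \approx b$, and let $y \neq x$. Changing the value of $b$ to $y$ gives a clash whose premises are edges of $F[x,y]$. Pinned points are thus pairwise separated at height $0$, and we are done if their number is unbounded. So assume that each of our frames has at most $m$ pinned points.

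Let $n \geq 2$. Choose $(F,A,B)$ with a set $X$ of $n$ pairwise separated points that are not pinned, and let $Z$ be its set of pinned points. For each pair $\{x,y\} \subseteq X$, take a copy of $(F,A,B)$ in which the points of $Z \cup \{x,y\}$ are kept and all other points are new. Let $U$ be the union of these copies. Under the natural map $\pi$ from $U$ to $F$, each pinned point has one preimage. By Lemma~\ref{lem:pull}(a), the frame $\pi^{-1}F$ shows that $U$ is consistent.

Let $q$ be the quantifier rank of the sentence defining consistency. View the copy for $\{x,y\}$ as a structure with at most $m+2$ constants, naming the points of $Z \cup \{x,y\}$. There are finitely many MSO theories of rank $q$ of such structures. Fix a finite representative for each theory that has one, and let $N$ bound the sizes of the representatives. The number $N$ does not depend on $n$.

We use the composition theorem for MSO: if two structures share exactly the points named by their constants, then their theories of rank $q$ determine that of their union (see~\cite{Mak04}). Replace the copies in $U$, one at a time, by their representatives. The resulting marked frame is still consistent, so it extends to a finite legal marked frame $(G,A',B')$.

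The operation $F \mapsto F[x,y]$ is definable without quantifiers from the constants for $x$ and $y$. Hence the representative for $\{x,y\}$, like the copy it replaces, becomes inconsistent under this operation. It then has a refutation of height at most $|\Sigma|N^2$, which is also a refutation of $(G[x,y],A',B')$. So the $n$ points of $X$ are pairwise separated at this height.
\end{proof}

\begin{lemma}\label{lem:ordered}
Every ordered Horn RBox is MSO-definable.
\end{lemma}

\begin{proof}
Consistency is a first-order property of the closure of a marked frame under the edge axioms. So it suffices to define each relation $s$ of this closure in MSO, which we do by induction along the order. Let $E$ consist of the original $s$-edges and those produced by axioms with only smaller roles in the body. Let $L$ and $R$ be the unions of the relations denoted by the chains $w$ in axioms $w \circ s \imp s$ and $s \circ w \imp s$, respectively. All three are definable by the induction hypothesis. If $s^- \imp s$ is in $\Phi$, replace $E,L,R$ by $E \cup E^-$, $L \cup R^-$, and $R \cup L^-$. The closure interprets $s$ as $L^\ast \circ E \circ R^\ast$, or as the transitive closure of this relation if $s \circ s \imp s$ is in $\Phi$. MSO-definable binary relations are closed under all these operations.
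\end{proof}

We now verify the KB of Figure~\ref{fig:kb}.

\begin{lemma}\label{lem:accept}
If $\Phi$ is wide and $M$ accepts, then $\kb_M$ has a finite $\Phi$-model. If $\Phi$ is uniformly wide with height $\ell$, then this model can be chosen to satisfy (S7).
\end{lemma}

\begin{proof}
Let $n \geq k+2$ exceed all counter values in the run of $M$. Take a finite legal $(F,A,B)$ on a set $W$ with pairwise separated points $h_0,\ldots,h_{n-1}$. Interpret $e$ as the identity, $C_A$ and $C_B$ as $A$ and $B$, $o$ as $h_0$, and $\rl{pr}$ as $\{(h_{i+1},h_i) \mid i < n-1\}$. We add finitely many new elements. Symbols outside $\Sigma$ hold only where we say so, and $d$ is the union of the $d_\beta$.

\medskip
\noindent\emph{Group (S).} For each $j<i<n$, take a refutation of $(F[h_i,h_j],A,B)$, of height at most $\ell$ in the uniform case, and add its nodes as new elements. Going down from the root, give each node $t$ an injective map $\nu_t : V \to W$ such that:
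\begin{itemize}
\item $\nu_t(1) = h_i$ and $\nu_t(2) = h_j$;
\item the range of $\nu_t$ contains all points used at $t$;
\item if $t$ derives the premise that its parent $t'$ describes by the atom $\beta$, then $\nu_t$ and $\nu_{t'}$ agree on $V_\beta$.
\end{itemize}
This is possible because each node uses at most $k$ points, including those of its head, and $|W| \geq k+2$. Through $\nu_t$, each node other than the root becomes an instance in $\Theta_\beta$, with $\beta$ as in the third item. The root becomes an instance in $\Theta_\bot$, or a pair of registers with values in $A$ and $B$.

Let $\rl{val}_v$ lead from $t$ to $\nu_t(v)$. Put the root in $\ax{Sep}$, and let $p_v$ agree with $\rl{val}_v$ there. Put each other node in $D_\beta$, with a $d_\beta$-edge from its parent. If a premise $\beta$ of $t$ is an edge of $F[h_i,h_j]$, then some $\beta' \simeq \beta$ is true in $F$ under $\nu_t$. In that case give $t$ an $f_{\beta'}$-edge to a new element, which is used for nothing else. Now (S2) and (S4)--(S6) hold, as does (S7) in the uniform case. The only edges demanded by (S3) are edges of $F$.

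\medskip
\noindent\emph{Group (N).} For $j<i<n$, add an instance $c_{ij}$ of $\ax{Cell}$ with edges $\rl{own}(h_i,c_{ij})$ and $\rl{col}(c_{ij},h_j)$, and with a $\rl{sep}$-edge to the root of the refutation for $h_i,h_j$. Add $\rl{fw}(c_{ij},c_{i,j+1})$ if $j+1<i$, and $\rl{last}(c_{ij},h_j)$ if $j+1=i$. Then (N1)--(N3) hold, and each chain in (N4) and (N5) ends where it starts.

\medskip
\noindent\emph{Group (M).} For each configuration $(q,n_1,n_2)$ of the run, add an instance of $C_q$ with $k_i$-edges to $h_{n_i}$. Link consecutive configurations by the appropriate $t_\delta$, and let $o'$ denote the first. Then (M1)--(M3) hold.

\medskip
It remains to interpret $\Sigma$ so that $\Phi$ holds on the whole domain, including the new elements. Take a finite direct power of $F$. It satisfies $\Phi$, and its diagonal is isomorphic to $F$. Identify $W$ with the diagonal, and the new elements with distinct points off the diagonal; there are enough of these in a large power, as $|W| \geq 2$. Let $e$ be the identity on the entire power. Since $A$ and $B$ lie on the diagonal, (S1) holds, and so does (S3).
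\end{proof}

\begin{lemma}\label{lem:reject}
If $M$ rejects, then $\kb_M$ has no finite $\Phi$-model and no $\Phi$-model satisfying (S7).
\end{lemma}

\begin{proof}
Suppose that there is such a model. By (S1), $e$ is an equivalence relation. No infinite $d$-path starts at an instance of $\ax{Sep}$. This is clear under (S7). In a finite model, the first repeated element of such a path would either be its starting point, which has no $d$-predecessor, or have two $d$-predecessors. Both contradict (S6).

\medskip
\noindent\emph{Claim 1. If $g$ is in $\ax{Sep}$, $p_1(g,x)$, and $p_2(g,y)$, then $e(x,y)$ fails.}

Suppose that $e(x,y)$ holds. Say that an assignment $\nu$ of elements to the registers \emph{fits} $t$ if $\nu(1)=x$, $\nu(2)=y$, and $\rl{val}_v(t,\nu(v))$ for all $v$. We show the following for all $t$ reachable from $g$ by zero or more $d$-steps, by well-founded induction along $d$:
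\[
\text{if $t$ is in $P_\beta$ and $\nu$ fits $t$, then $\beta$ is true under $\nu$.} \tag{$\ast$}
\]
Let $\beta = s(v,w)$. First, suppose that $t$ has an $f_{\beta'}$-successor, where $\beta' = s(v',w') \simeq \beta$. Since $e(x,y)$ holds, we have $e(\nu(v),\nu(v'))$ and $e(\nu(w'),\nu(w))$. Then (S3) gives $s(\nu(v),\nu(w))$.

Otherwise, $t$ has a $d_\beta$-successor $t'$ in $D_\beta$. Let $\nu'$ agree with $\nu$ on $V_\beta$, and send every other register $u$ to a $\rl{val}_u$-successor of $t'$, which exists by (S4). By (S2), $\nu'$ fits $t'$. By (S4), $t'$ is in $P_\theta$ for some $\theta \in \Theta_\beta$. By the induction hypothesis, the body of $\theta$ is true under $\nu'$. The model satisfies $\Phi$, so $\beta$ is true under $\nu'$, and hence under $\nu$. This proves $(\ast)$.

Now use (S5) to choose $\nu$ with $\nu(1)=x$, $\nu(2)=y$, and $p_v(g,\nu(v))$ for all $v$. By (S2), $\nu$ is injective and fits $g$. By (S5) and $(\ast)$, either the body of some $\theta \in \Theta_\bot$ is true under $\nu$, or there is an $r$-edge from $C_A$ to $C_B$. The former contradicts $\Phi$, by injectivity in the case of an equality axiom. The latter contradicts (S1). This proves Claim~1.

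\medskip
By (N3), (N4), (S5), and Claim~1, we obtain:
\[
\text{if $c$ is in $\ax{Cell}$, $\rl{own}(y,c)$, and $\rl{col}(c,z)$, then $e(y,z)$ fails.} \tag{$\dagger$}
\]
Let $h_0$ be the element denoted by $o$. Let $h_{n+1}$ be the element with $\rl{pr}(h_{n+1},h_n)$, if there is one. By (N1), these elements are uniquely determined and pairwise distinct, and they belong to $H$.

\medskip
\noindent\emph{Claim 2. If $h_n$ exists, $y$ is in $H$, and $e(y,h_n)$, then $y = h_n$.}

We argue by strong induction on $n$. It suffices to show that $y = h_j$ for some $j \leq n$. Indeed, if $j<n$, then the induction hypothesis for $j$, applied to $h_n$, gives $h_n = h_j$, which is false.

If $y = h_0$ we are done, so assume that $y$ has a $\rl{pr}$-successor $y'$. By (N2), $y$ has an $\rl{own}$-edge to a cell $c_0$ with $\rl{col}(c_0,h_0)$. As long as $c_j$ has no $\rl{last}$-successor, let $c_{j+1}$ be an $\rl{fw}$-successor as provided by (N3). By (N2), $\rl{own}(y,c_j)$ holds for all these cells.

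We show by induction on $j$ that $\rl{col}(c_j,h_j)$ and $j<n$. For $j=0$, $(\dagger)$ says that $e(y,h_0)$ fails, so $n \neq 0$. Suppose that the statement holds for $j$ and that $c_{j+1}$ exists. There are $z,z'$ with $\rl{col}(c_{j+1},z)$ and $\rl{pr}(z,z')$. By (N1), $z'$ is in $H$, and by (N5), $e(h_j,z')$ holds. As $j<n$, the outer induction hypothesis gives $z' = h_j$, and so $z = h_{j+1}$. By $(\dagger)$, $e(y,h_{j+1})$ fails. Hence $j+1 \neq n$, i.e.\ $j+1<n$.

The sequence of cells therefore ends at some $c_j$ with $j<n$, and this cell has a $\rl{last}$-successor. That successor is $h_j$, because $\rl{last} \imp \rl{col}$ and $\rl{col}$ is functional. By (N5), $e(y',h_j)$ holds. Since $y'$ is in $H$, the outer induction hypothesis gives $y' = h_j$. Thus $y = h_{j+1}$ with $j+1 \leq n$, which proves Claim~2.

\medskip
Say that $u$ \emph{represents} the configuration $(q,n_1,n_2)$ if $u$ is in $C_q$ and $k_i(u,h_{n_i})$ holds for $i=1,2$. By (M1), the initial configuration is represented. Suppose that $u$ represents a configuration whose transition has next state $q'$ and update $\delta$. By (M2), $u$ has a $t_\delta$-successor $u'$ in $C_{q'}$, with $k_i$-successors $z_i$ in $H_i$. We apply (M3) and Claim~2. If $\delta_i \leq 0$, then $e(h_{n_i+\delta_i},z_i)$ holds, so $z_i = h_{n_i+\delta_i}$. If $\delta_i = 1$, then the $\rl{pr}$-successor of $z_i$ is $e$-related to $h_{n_i}$ and hence equal to it, so $z_i = h_{n_i+1}$. Thus $u'$ represents the next configuration. Since $M$ rejects, some element is in $C_{q_{\mathrm{rej}}}$, contradicting (M1).
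\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:criteria}]
(i) Fix $r \in \Sigma$. By unfolding the non-recursive edge axioms in all clashes, we compute a finite set $\mathcal O_r$ of finite marked frames such that a marked frame is inconsistent \iffi some member of $\mathcal O_r$ maps homomorphically into it. We replace the members by their cores and discard redundant ones, so that no member maps into another.

For such a set, the following are equivalent by~\cite{FNT08}: (a) all its members are forests; (b) there is a finite set $\mathcal D$ of finite marked frames such that a finite marked frame receives no homomorphism from a member of $\mathcal O_r$ \iffi it maps into a member of $\mathcal D$. Condition (a) is decidable. We show that (b) holds for all $r$ \iffi $\Phi$ admits bounded filtration.

Given bounded filtration, each consistent marked frame maps into a template by Lemma~\ref{lem:pull}(b). Each marked frame mapping into a template is consistent by Lemma~\ref{lem:pull}(a), as there are no pinned points. So the templates form a suitable $\mathcal D$. Conversely, the members of any suitable $\mathcal D$ are consistent, since they map into themselves. Each finite legal marked frame thus maps by some $\pi$ into a legal extension $T$ of one of them. The frame $\pi^{-1}T$ is as required by Definition~\ref{def:filtration}, and finite frames suffice by Lemma~\ref{lem:wide}.

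If $\Phi$ has one axiom, the unfoldings are the single $r$-edge from $A$ to $B$, which is a forest, and the marked body when the axiom is a denial or has head role $r$. The single edge does not map into the body, which has no marks in the first case and no $r$-edge in the second. So the core of the body is not discarded, and the claim follows.

\medskip
\noindent
(ii) Suppose that every $L_s$ is regular; we adapt the usual automata construction~\cite{HS04,DN05}. Let $(F,A,B)$ be legal for $r$. For a point $x$, let $U(x)$ be the set of words $v$ such that $uv \in L_r$ for the label $u$ of some possibly empty path from $A$ to $x$. This set is a union of residuals of $L_r$, so it takes boundedly many values. Let $G$ have the edge $s(x,y)$ \iffi $sv \in U(x)$ implies $v \in U(y)$ for all $v$. Then $G \supseteq F$, and $G$ has bounded index. It satisfies each $w \imp s$ in $\Phi$, because $sv \in U(x)$ implies $wv \in U(x)$. If $x \in A$ and $(x,y) \in r^G$, then $r \in U(x)$, and so $U(y)$ contains the empty word. Since $F \models \Phi$, it follows that $y$ is an $r^F$-successor of a point in $A$. Hence $y \notin B$.

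Conversely, let $F$ be the frame on $\Sigma^\ast$ with the edges $s(u,uw)$ for $w \in L_s$. With $A = \{\varepsilon\}$ and $B = \Sigma^\ast \setminus L_r$, it is legal. Take $G$ of index at most $c$ from Definition~\ref{def:filtration}. Suppose that $u,u'$ are twins in $G$, and that $uv \in L_r$ with $v$ non-empty. Then $G$ has a path labeled $uv$ from $\varepsilon$ through $u$ to $u'v$. So $(\varepsilon,u'v) \in r^G$, whence $u'v \in L_r$. Therefore $L_r$ has at most $2c$ residuals.

\medskip
\noindent
(iii) Let $(F,A,B)$ be legal for $\Phi \cup \Psi$ and $r$. Apply bounded filtration for $\Psi$ to the roles of $\Psi$, with empty marks if $r$ is not among them. This gives a frame $G_\Psi$ of index at most $c$. For each role $s$ shared by $\Phi$ and $\Psi$, the complement of $s^{G_\Psi}$ is a union of at most $c^2$ blocks $X \times Y$, none of which meets $s^F$.

Now apply bounded filtration for $\Phi$ to the roles of $\Phi$ in $F$. Do so once for each such role and block, and once for $r$ and $A \times B$ (with empty marks if $r$ does not occur in $\Phi$). Let $G_\Phi$ be the intersection of the resulting frames. Let $G$ interpret the roles of $\Phi$ as $G_\Phi$ does, and all other roles as $G_\Psi$ does. Then $G$ contains $F$, has bounded index, satisfies $\Phi$, and has no $r$-edge from $A$ to $B$. It also satisfies $\Psi$: compared with $G_\Psi$, only shared roles have changed, they have lost edges, and they occur in no head of $\Psi$.
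\end{proof}

\end{document}
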